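\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rs}{R_{\rm sync}}
\newcommand{\Rh}{R_{\rm het}}

\title{The Round Complexity of Federated Non-Convex Minimax\\ Optimization under Bounded Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated minimax algorithms are usually analyzed under a bound $\zeta$ on the disagreement between client gradients. We determine the optimal number of communication rounds under this assumption, up to logarithmic factors, as a function of the heterogeneity, the number of clients $N$ and the number of local steps. We treat nonconvex-concave, nonconvex-strongly-concave and nonconvex-PL problems with bounded-variance gradients, and the lower bounds hold for all randomized algorithms. For accuracy $\eps$ and condition number $\kappa$, the answer jumps at $\zeta\asymp\eps/\sqrt{\kappa N}$. With enough local steps, one round suffices below this threshold. Above it, with $s=\zeta\sqrt\kappa/\eps$, the optimal number of rounds is $\eps^{-2}\min\{1+s,\sqrt\kappa\}$ if every client is concave, $\eps^{-2}\min\{Ns^2,\sqrt\kappa\}$ if only the average is concave, and $\eps^{-2}\kappa$ if the average is PL. The lower bounds come from a construction that steers each client into a private subspace, in which that client alone is badly wrong.
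\end{abstract}

\section{Introduction}
Fair classification, AUROC maximization and robust training on distributed data lead to the problem
\begin{equation}\label{eq:1}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\Big\{F(x,y)=\frac1N\sum_{i=1}^Nf_i(x,y)\Big\},
\end{equation}
where $F$ is nonconvex in $x$ and only client $i$ can sample gradients of $f_i$. Federated algorithms take $K$ local steps between communications, in the hope that similar clients need to communicate rarely. Similarity is commonly expressed by the bound $\frac1N\sum_i\|\nabla f_i-\nabla F\|^2\le\zeta^2$.

Under this bound, Wu, Sun, Hu, Zhang and Huang \cite{wu23} obtained $O(\eps^{-6})$ rounds for nonconvex-concave (NC-C) problems. They obtained $O(\kappa^2\eps^{-2})$ rounds for nonconvex-PL (NC-PL) and nonconvex-strongly-concave (NC-SC) problems. These orders stay the same as $\zeta\to0$, so they do not show what similarity is worth. Their assumptions raise a second issue: the PL condition is placed on the average $F$, whereas strong concavity is placed on each $f_i$. On one machine there is no such distinction. We therefore ask:
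\begin{center}
\fbox{\parbox{0.9\textwidth}{\bf How many rounds does problem \eqref{eq:1} require for given $\zeta$, $N$ and $K$? Does it matter whether the structure in $y$ belongs to each client or only to their average?}}
\end{center}

We answer both questions. Let $\zeta_\infty$ bound the deviation of the worst client, so that $\zeta_\infty=\sqrt N\zeta$ if nothing more is assumed. Once $\zeta_\infty$ exceeds a constant multiple of $\eps/\sqrt\kappa$, the optimal number of rounds is
\[
\widetilde\Theta\Big(\frac S{NK}+\min\Big\{\Rs,\ \frac SK+\Rh\Big\}\Big),
\]
with $S,\Rs,\Rh$ as in Table~\ref{tb1}. Our contributions are the following.
\begin{itemize}
\item[1)] A sharp threshold. When $\zeta_\infty$ crosses $\eps/\sqrt\kappa$ by a constant factor, the number of rounds needed with unlimited local work jumps from one to $\widetilde\Omega(\eps^{-2})$. This happens in every setting, even with strongly concave clients.
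\item[2)] NC-C and NC-SC settings. Above the threshold there is a polynomially wide range in which local steps beat every minibatch method. The cost is linear in $\zeta$ for concave clients and quadratic in $\zeta_\infty$ for a concave average. We give an optimal algorithm for each case.
\item[3)] NC-PL setting. There is no intermediate range. The cost jumps directly to $\widetilde\Theta(\kappa\eps^{-2})$ rounds.
\item[4)] The price of speedup. If each client draws fewer samples than one machine would need, by more than a polylogarithmic factor, then $\widetilde\Omega(\Rs)$ rounds are necessary even for identical clients.
\end{itemize}

\begin{table}[t]
\centering
\caption{Optimal complexity with $L=D=\Delta=\sigma=1$. The term $\Rh$ disappears when $\zeta_\infty$ is below the threshold. The last column gives the round bounds of \cite{wu23}. For NC-SC and NC-PL, these use the criterion $\|\nabla\Phi\|\le\eps$ and assume smooth samples.}\label{tb1}
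\small
\begin{tabular}{llccccc}
\toprule
Type & Structure on & Threshold & $S$ & $\Rs$ & $\Rh$ & \cite{wu23}\\
\midrule
NC-C & clients & $\eps^2$ & $\eps^{-6}$ & $\eps^{-3}$ & $\eps^{-2}+\zeta\eps^{-4}$ & $\eps^{-6}$\\
NC-C & average & $\eps^2$ & $\eps^{-6}$ & $\eps^{-3}$ & $\zeta_\infty^2\eps^{-6}$ & \\
NC-SC & clients & $\eps/\sqrt\kappa$ & $\kappa\eps^{-4}$ & $\sqrt\kappa\eps^{-2}$ & $\eps^{-2}+\sqrt\kappa\zeta\eps^{-3}$ & $\kappa^2\eps^{-2}$\\
NC-SC & average & $\eps/\sqrt\kappa$ & $\kappa\eps^{-4}$ & $\sqrt\kappa\eps^{-2}$ & $\kappa\zeta_\infty^2\eps^{-4}$ & $\kappa^2\eps^{-2}$\\
NC-PL & average & $\eps/\sqrt\kappa$ & $\kappa^2\eps^{-4}$ & $\kappa\eps^{-2}$ & $\kappa\eps^{-2}$ & $\kappa^2\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\subsection{Single-Machine Minimax}
\textbf{NC-C and NC-SC settings.} Proximal point methods need $\widetilde O(\eps^{-3})$ and $\widetilde O(\sqrt\kappa\eps^{-2})$ exact gradients, respectively \cite{thek,ljj}. SAPD+ needs $O(\eps^{-6})$ and $O(\kappa\eps^{-4})$ stochastic gradients \cite{sapd}. The deterministic NC-SC lower bound is due to \cite{zhang21,li21}, who insert dual chains into the nonconvex chain of \cite{carmon}. Matching NC-C and stochastic lower bounds appeared in 2026 \cite{wgy,pzl,zwy,zhou}.

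\textbf{NC-PL setting.} Smoothed GDA needs $O(\kappa\eps^{-2})$ exact or $O(\kappa^2\eps^{-4})$ stochastic gradients \cite{yang22}. Deterministic lower bounds linear in $\kappa$ are known for PL minimization \cite{yue} and for NC-PL problems \cite{panli}.

\subsection{Distributed/Federated Minimax}
Local descent ascent methods were analyzed in \cite{deng,sharma,sagda,wu23}, which prove upper bounds. More is known about minimization. Splitting a chain between two machines is an idea of \cite{as15}. For homogeneous convex problems, \cite{wood21} showed that the better of a minibatch method and a single machine is nearly optimal. Local SGD under bounded heterogeneity is studied in \cite{wood20,patel26}. For nonconvex minimization, \cite{patel22} proved a lower bound of order $\min\{\zeta^2,L\Delta\}/\eps^2$ rounds for zero-respecting algorithms. That bound is trivial for $\zeta\le\eps$, which is where all of our transitions occur.

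\textbf{Relation to Existing Works.} The quantities $S$ and $\Rs$ are the single-machine rates above, and our minibatch solver is a standard combination of \cite{lan12,dgn}. The new parts are the threshold, the term $\Rh$, and the joint optimality in all parameters. Our local solvers combine stochastic extragradient \cite{jnt} with ADMM in the manner of communication sliding \cite{llz}, or with a proximal correction in the manner of \cite{ss,wmb}. From \cite{carmon,arjevani} we take random rotations, soft projections, Bernoulli oracles and smooth progress indicators. Clipped dual links also appear in \cite{wgy}. The main new tools are Lemmas~\ref{lem:cor} and~\ref{lem:lever}.

\section{Algorithms and Convergence Analysis}
Notation: norms are Euclidean, and ``$L$-smooth'' means that the gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide only powers of $\log(N\kappa)$. We write $\Phi(x)=\max_yF(x,y)$ and $\Phi_{1/2L}(z)=\min_x\{\Phi(x)+L\|x-z\|^2\}$.

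\begin{assumption}\label{ass:1}
(i) Each $f_i$ is $L$-smooth. Client $i$ has an unbiased oracle for $\nabla f_i$ with variance at most $\sigma^2$.

(ii) At every point, $\frac1N\sum_i\|\nabla f_i-\nabla F\|^2\le\zeta^2$ and $\max_i\|\nabla f_i-\nabla F\|\le\zeta_\infty$, where $\zeta\le\zeta_\infty\le\sqrt N\zeta$.

(iii) Each of $\Phi(0)-\inf\Phi$, \ $\Phi(0)-F(0,0)$ and $\|\nabla_xF(0,0)\|^2/L$ is at most $\Delta$.
\end{assumption}
This assumption is in force throughout. The choice $\zeta_\infty=\sqrt N\zeta$ gives the heterogeneity condition of \cite{wu23}, and $\zeta_\infty=\zeta$ gives its uniform version.

In one round, each client draws up to $K$ independent samples in sequence. It evaluates each sample at one or two points, chosen from its earlier information. The clients then share everything they know. Queries, computation, messages and internal randomness are otherwise unrestricted. Let $R^*$ be the least number of rounds in which some algorithm guarantees $\E\|\nabla\Phi_{1/2L}(x)\|^2\le\eps^2$ on all instances of a class, in all dimensions. Each class below has a condition number $\kappa$, and we put
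\[
T=L\Delta/\eps^2,\qquad s=\sqrt\kappa\,\zeta/\eps,\qquad s_\infty=\sqrt\kappa\,\zeta_\infty/\eps .
\]

\begin{definition}
A class has \emph{profile} $(S,\Rs,\Rh)$ if there are absolute constants $c_0,C_0>0$ such that, for all $N\ge2$, $K\ge1$, $\sigma\ge\eps$ and $T,\kappa\ge C_0$,
\[
R^*=\begin{cases}
\widetilde\Theta\big(1+\frac S{NK}+\min\{\Rs,\frac SK\}\big)&\text{if }s_\infty\le c_0,\\[3pt]
\widetilde\Theta\big(\frac S{NK}+\min\{\Rs,\frac SK+\Rh\}\big)&\text{if }s_\infty\ge C_0.
\end{cases}
\]
\end{definition}

All upper bounds use Algorithm~\ref{alg:1}. At a center $z$, its solver works on $g_i(x,y)=f_i(x,y)+L\|x-z\|^2$. Given a strong concavity modulus $\mu$, the local solver in Algorithm~\ref{alg:2} uses the coordinates and operators
\[
w=(\sqrt L\,x,\sqrt\mu\,y),\qquad A_i(w)=\big(L^{-1/2}\nabla_xg_i,\,-\mu^{-1/2}\nabla_yg_i\big),\qquad A=\tfrac1N\textstyle\sum_iA_i .
\]
The minibatch solver and the remaining parameters are given in Appendix~\ref{app:up}.

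\begin{algorithm}[ht]
\caption{Outer loop}\label{alg:1}
\begin{algorithmic}[1]
\STATE $z_0=0$, $y_0=0$, $M=\lceil80T\rceil$.
\STATE For $t=0,\dots,M-1$: \ $(z_{t+1},y_{t+1})=\mathrm{Solve}(z_t,y_t)$.
\STATE {\bf Output:} $z_t$ for a uniformly random $t<M$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Local solver $\mathrm{Solve}(z,y)$, in mode \emph{consensus}, \emph{corrected} or \emph{solo}}\label{alg:2}
\begin{algorithmic}[1]
\STATE {\bf Input:} $n,Q,\eta,\lambda$. In consensus mode all clients are active. Otherwise only client 1 is.
\STATE {\bf Initialize:} $m=v_i=(\sqrt Lz,\sqrt\mu y)$ and $p_i=0$.
\FOR{$k=1,\dots,n$}
\STATE Each active client sets $B_i(u)=A_i(u)+p_i+\lambda(u-m)$. With fresh estimates $\hat B_i$, it repeats $Q$ times: $u\leftarrow v_i-\eta\hat B_i(v_i)$, \ $v_i\leftarrow v_i-\eta\hat B_i(u)$.
\STATE Let $\bar u_i$ be the mean of these points $u$, and let $u^k$ be a uniformly random one of client 1.
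\STATE \emph{Consensus:} $m\leftarrow\frac1N\sum_i\bar u_i$, then $p_i\leftarrow p_i+\lambda(\bar u_i-m)$.
\STATE \emph{Corrected:} estimate $A(u^k)-A_1(u^k)$ by $\hat e$, using $Q$ samples per client. Set $m\leftarrow u^k-\hat e/\lambda$.
\ENDFOR
\STATE {\bf Output:} the mean of the $n$ updated values of $m$ in consensus mode, and otherwise $u^k$ for a uniformly random $k$, converted to $(x,y)$ coordinates.
\end{algorithmic}
\end{algorithm}

\subsection{Nonconvex-Concave (NC-C) Problems}
\begin{assumption}\label{ass:c}
For every $x$, $F(x,\cdot)$ is concave and has a maximizer of norm at most $D$. Set $\kappa=(LD/\eps)^2$.
\end{assumption}
\begin{theorem}\label{thm:c}
Under Assumption~\ref{ass:c} the profile is $\big(\kappa T\sigma^2/\eps^2,\ \sqrt\kappa\,T,\ s_\infty^2T\big)$. If every $f_i(x,\cdot)$ is also concave, the last entry becomes $(1+s)T$.
\end{theorem}
\begin{remark}[Complexity]
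Take $L=D=\Delta=\sigma=1$, $\zeta_\infty=\zeta$ and $K$ large. One round suffices for $\zeta\ll\eps^2$. For $\zeta\gg\eps^2$ the optimum is $\min\{\zeta\eps^{-4},\eps^{-3}\}$ with concave clients and $\min\{\zeta^2\eps^{-6},\eps^{-3}\}$ with a concave average.
\end{remark}

\subsection{Nonconvex-PL (NC-PL) Problems}
\begin{assumption}\label{ass:pl}
For every $x$, $F(x,\cdot)$ attains its maximum and $\|\nabla_yF\|^2\ge2\mu(\Phi-F)$. Set $\kappa=L/\mu$.
\end{assumption}
\begin{theorem}\label{thm:pl}
Under Assumption~\ref{ass:pl} the profile is $\big(\kappa^2T\sigma^2/\eps^2,\ \kappa T,\ \kappa T\big)$.
\end{theorem}
\begin{remark}[Complexity]
For any fixed $\zeta>0$, with $\zeta_\infty=\sqrt N\zeta$ and $N$ large, $\widetilde\Omega(\kappa T)$ rounds are needed for every $K$. Since $\|\nabla\Phi_{1/2L}\|\le2\|\nabla\Phi\|$, our lower bounds also hold for the criterion $\E\|\nabla\Phi\|^2\le\eps^2$.
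\end{remark}

\subsection{Nonconvex-Strongly-Concave (NC-SC) Problems}
\begin{assumption}\label{ass:sc}
For every $x$, $F(x,\cdot)$ is $\mu$-strongly concave. Set $\kappa=L/\mu$.
\end{assumption}
\begin{theorem}\label{thm:sc}
Under Assumption~\ref{ass:sc} the profile is $\big(\kappa T\sigma^2/\eps^2,\ \sqrt\kappa\,T,\ s_\infty^2T\big)$. If every $f_i(x,\cdot)$ is also concave, or even $\mu$-strongly concave, the last entry becomes $(1+s)T$.
\end{theorem}
\begin{corollary}
Let $\zeta=C_0\eps/\sqrt\kappa$, $\zeta_\infty=\sqrt N\zeta$, $N\ge\sqrt\kappa$ and $K\ge\kappa^2\sigma^2/\eps^2$. Then $R^*$ is $\widetilde\Theta(T)$ for strongly concave clients, $\widetilde\Theta(\sqrt\kappa T)$ for a strongly concave average, and $\widetilde\Theta(\kappa T)$ for a PL average.
\end{corollary}

The worst client matters because $\zeta$ compares the clients at a common point, while local steps take them to different points. In our hard instances, a perturbation of relative size $N^{-1/2}$ pushes each client in a private direction. The displacement doubles at each link of the chain. After $O(\log N)$ links the clients occupy disjoint regions, and each can be stopped in its own region at little cost to the mean square. Concave clients prevent this from happening inside a dual block. It can still be arranged in $x$, which forces $\widetilde\Omega(T)$ rounds.

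\textbf{Limitation.} The results leave logarithmic factors and the constant-width window $c_0<s_\infty<C_0$ undetermined, and they assume $\sigma\ge\eps$. The hard instances are high-dimensional. The upper bounds are for Moreau stationarity. The oracles have bounded variance only, and we do not determine the tradeoff under mean-squared smoothness.

\section{Conclusion}
We have characterized the round complexity of problem \eqref{eq:1} under bounded heterogeneity. Above the threshold, similarity saves polynomially many rounds for concave problems and essentially none for PL problems. The size of the saving depends on whether concavity holds for each client or only for the average.

\appendix
\section{Preliminary Results}
In Appendices A and B, $F$ is $\mu$-strongly concave or $\mu$-PL in $y$. To cover the NC-C reduction, we allow each $f_i$ to be an $L$-smooth function minus $\frac\mu2\|y\|^2$, with $\mu\le L$.

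Fix $z$ and let $g=\frac1N\sum_ig_i$, which is $L$-strongly convex and $3L$-smooth in $x$. Let $\hat x$ minimize $\Phi+L\|\cdot-z\|^2$, so that $\nabla\Phi_{1/2L}(z)=2L(z-\hat x)$. Put
\[
x(y)=\arg\min_xg(x,y),\qquad e_z(y)=\Phi_{1/2L}(z)-g(x(y),y).
\]
The map $x(\cdot)$ is 1-Lipschitz, so $\nabla e_z(y)=-\nabla_yF(x(y),y)$ is $3L$-Lipschitz. In the strongly concave case, $g$ has a saddle point $(\hat x,\hat y)$, and $e_z$ is $\mu$-strongly convex with $e_z(\hat y)=0$. In that case let $r_z(y)=\mu\|y-\hat y\|^2$. In the PL case let $r_z=e_z$. In both cases $r_z\le2e_z$.

\begin{lemma}\label{lem:pre}
(a) $\frac L2\|x(y)-\hat x\|^2\le e_z(y)$. \ (b) $\|\nabla e_z\|^2\ge2\mu e_z$. \ (c) $r_{z+\xi}(y)\le2r_z(y)+4L\|\xi\|^2$. \ (d) $r_0(0)\le4\Delta$.
\end{lemma}
\begin{proof}
Part (a) follows from $g(\hat x,y)\le\Phi_{1/2L}(z)$ and strong convexity. For (b), apply the PL inequality at $x(y)$ and use $\Phi(x(y))+L\|x(y)-z\|^2\ge\Phi_{1/2L}(z)$.

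For (c) in the strongly concave case, let $(\xi_x,\xi_y)$ be the displacement of the saddle point. Strong monotonicity gives $L\|\xi_x\|^2+\mu\|\xi_y\|^2\le2L\ip\xi{\xi_x}$, hence $\mu\|\xi_y\|^2\le L\|\xi\|^2$. In the PL case, moving the center adds $2L\ip{z-x}\xi+L\|\xi\|^2$ to $g$. Bound the new envelope by its value at $\hat x$, and use $g(x,y)\ge g(x(y),y)+\frac L2\|x-x(y)\|^2$. This gives $e_{z+\xi}\le e_z+2L\ip{x(y)-\hat x}\xi+2L\|\xi\|^2$. Young's inequality and (a) finish (c).

Finally, $e_0(0)\le\Phi(0)-F(0,0)+\|\nabla_xF(0,0)\|^2/(2L)\le2\Delta$.
\end{proof}

Fix $\vartheta=1/40$ and $\delta=\eps^2/(32L)$. A solver is \emph{valid} if its output $(x',y')$ on input $(z,y)$ satisfies
\begin{equation}\label{eq:valid}
\E\big[L\|x'-\hat x\|^2+r_z(y')\big]\le\vartheta P+\delta,\qquad P:=L\|z-\hat x\|^2+r_z(y).
\end{equation}
\begin{lemma}\label{lem:outer}
With a valid solver, the output of Algorithm~\ref{alg:1} satisfies $\E\|\nabla\Phi_{1/2L}\|^2\le\eps^2$.
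\end{lemma}
\begin{proof}
Let $a_t=\E L\|z_t-\hat x_t\|^2$, and let $b_t$ be the expected left side of \eqref{eq:valid} at step $t$. Testing the envelope at $\hat x_t$ gives $\E\Phi_{1/2L}(z_{t+1})\le\E\Phi_{1/2L}(z_t)-a_t+b_t$. Thus $\sum a_t\le\Delta+\sum b_t$.

Lemma~\ref{lem:pre}(c) gives $\E r_{z_{t+1}}(y_{t+1})\le8(a_t+b_t)$. Hence $\sum b_t\le\vartheta(4\Delta+9\sum a_t+8\sum b_t)+M\delta$, and so $\sum b_t\le4\Delta+\frac12\sum a_t+2M\delta$. Therefore $\frac{4L}M\sum a_t\le40L\Delta/M+16L\delta\le\eps^2$.
\end{proof}

\section{Upper Bounds}\label{app:up}
\subsection{Important Conclusions}
\begin{lemma}\label{lem:local}
Let $F$ be strongly concave in $y$. Take $\eta=c\eps^2/(\kappa\sigma^2)$ and $Q=\lceil C\kappa\sigma^2/(n\eps^2)\rceil$. Algorithm~\ref{alg:2} is valid in each of the following cases.
\begin{itemize}
\item Solo mode, with $n=1$ and $\lambda=0$, if $s_\infty\le c_0$.
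\item Corrected mode, with $n=\lceil C(1+s_\infty^2)\rceil$ and $\lambda=\vartheta n/2$, if $s_\infty^2\le\kappa$.
\item Consensus mode, with $n=\lceil C(1+s)\rceil$ and $\lambda=\vartheta n/2$, if $s\le\kappa$ and every $f_i$ is concave in $y$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w^*$ be the scaled saddle point. The starting point has squared distance $P$ from $w^*$, and the left side of \eqref{eq:valid} is the expected squared distance of the output. We have $\ip{A(w)}{w-w^*}\ge\|w-w^*\|^2$. Each $B_i$ is $C\kappa$-Lipschitz, and its estimate has variance at most $\sigma^2/\mu$. One local step $v\to u\to v^+$ satisfies
\[
2\eta\ip{\hat B_i(u)}{u-w^*}=\|v-w^*\|^2-\|v^+-w^*\|^2+\eta^2\|\hat B_i(u)-\hat B_i(v)\|^2-\|u-v\|^2 .
\]
Since $\eta\le c/\kappa$, the last two terms have total expectation at most $6\eta^2\sigma^2/\mu$. The point $v_i$ is never reset, so summing over all $nQ$ steps of an active client gives
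\begin{equation}\label{eq:eg}
\frac1{nQ}\sum\E\ip{B_i(u)}{u-w^*}\le\frac P{2\eta nQ}+\frac{3\eta\sigma^2}\mu\le\frac{\vartheta P+\delta}4=:E_0 .
\end{equation}

\emph{Solo.} We have $\frac12\|u-w^*\|^2\le\ip{A_1(u)}{u-w^*}+\zeta_\infty^2/(2\mu)$ and $\zeta_\infty^2/\mu\le\delta/2$. Now apply \eqref{eq:eg}.

\emph{Corrected.} Write $u=u^k$, and let $m^+$ be the updated $m$. Since $\hat e$ is conditionally unbiased,
\[
\E\ip{A(u)}{u-w^*}=\E\ip{B_1(u)}{u-w^*}+\lambda\E\ip{m-m^+}{u-w^*}.
\]
Moreover, $2\ip{m-m^+}{u-w^*}\le\|m-w^*\|^2-\|m^+-w^*\|^2+\|\hat e\|^2/\lambda^2$. Averaging over $k$ bounds the expected squared error by
\[
E_0+\frac{\lambda P}{2n}+\frac{\zeta_\infty^2+4\sigma^2/Q}{2\lambda\mu}\le\vartheta P+\delta .
\]

\emph{Consensus.} The function $\phi_i(w)=g_i(x,\hat y)-g_i(\hat x,y)$ is convex and is at most $\ip{A_i(w)}{w-w^*}$. The average $\phi$ of the $\phi_i$ satisfies $\phi(w)\ge\frac12\|w-w^*\|^2$. By \eqref{eq:eg} and Jensen's inequality, the mean over $k$ and $i$ of
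\[
\E\big[\phi_i(\bar u_i)+\ip{p_i+\lambda(\bar u_i-m)}{\bar u_i-w^*}\big]
\]
is at most $E_0$. Write $|p|^2=\frac1N\sum_i\|p_i\|^2$. We have $\sum_ip_i=0$ and $p_i+\lambda(\bar u_i-m)=p_i^++\lambda(m^+-m)$. The mean over $i$ of the inner product is therefore
\[
\frac1{\lambda N}\sum_i\ip{p_i^+}{p_i^+-p_i}+\lambda\ip{m^+-m}{m^+-w^*}
\ge\frac{|p^+|^2-|p|^2}{2\lambda}+\frac\lambda2\big(\|m^+-w^*\|^2-\|m-w^*\|^2\big).
\]
Let $\bar w_i$ be the mean of $\bar u_i$ over $k$, and let $\bar w$ be the output. Then $\bar w_i-\bar w=p_i/(\lambda n)$ for the final $p_i$. Linearize each $\phi_i$ at the common point $\bar w$. There the gradients have mean square deviation at most $2\zeta^2/\mu$, so $\frac1N\sum_i\phi_i(\bar w_i)\ge\phi(\bar w)-\sqrt{2/\mu}\,\zeta|p|/(\lambda n)$. Telescoping and maximizing over $|p|$ give
\[
\E\phi(\bar w)\le E_0+\frac{\lambda P}{2n}+\frac{\zeta^2}{\mu\lambda n}\le\frac{\vartheta P+\delta}2 .\qedhere
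\]
\end{proof}

\begin{lemma}\label{lem:sync}
In the strongly concave case there is a valid solver that uses $O(\sqrt\kappa\log\kappa)$ unbiased estimates of $\nabla F$ with variance $\nu^2=c\eps^2/\sqrt\kappa$. In the PL case there is one that uses $O(\kappa\log\kappa)$ possibly biased estimates with mean square error $\nu^2=c\eps^2/\kappa$.
\end{lemma}
\begin{proof}
The map $x\mapsto z-\nabla_xF(x,p)/(2L)$ is a $\frac12$-contraction with fixed point $x(p)$. Starting at $z$, $O(\log(1/\upsilon))$ noisy iterations give $\tilde x$ such that $\rho=\|\tilde x-x(p)\|$ satisfies
\begin{equation}\label{eq:xs}
\E\rho^2\le\upsilon\|z-x(p)\|^2+2\nu^2/L^2 .
\end{equation}
Let $G(p)$ be a fresh estimate of $\bar G=-\nabla_yF(\tilde x,p)$, and write $e=e_z$. Then $\E\|G-\nabla e(p)\|^2\le2L^2\E\rho^2+2\nu^2$. It suffices to find $y'$ with $\E e(y')\le c(P+\delta)$ for a small enough $c$. Indeed, \eqref{eq:xs} at $y'$ and Lemma~\ref{lem:pre}(a) then give a suitable $x'$.

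\emph{PL case.} The step $y^+=y-G(y)/(3L)$ gives $e(y^+)\le e(y)-(\|\nabla e\|^2-\|G-\nabla e\|^2)/(6L)$. Take $\upsilon=c/\kappa$. By \eqref{eq:xs} and Lemma~\ref{lem:pre}(a,b),
\[
\E e(y^+)\le\big(1-\tfrac1{4\kappa}\big)\E e(y)+C\upsilon P+C\nu^2/L .
\]
Thus $C\kappa$ steps suffice.

\emph{Strongly concave case.} Start from $v_0=y_0=y$. With $\alpha_k=2/(k+1)$, iterate
\[
p_k=(1-\alpha_k)y_{k-1}+\alpha_kv_{k-1},\qquad v_k=v_{k-1}-\frac{G(p_k)}{6L\alpha_k},\qquad y_k=p_k+\alpha_k(v_k-v_{k-1}).
\]
Smoothness of $e$, and concavity of $g(\tilde x,\cdot)$, give respectively
\begin{align*}
e(y_k)&\le e(p_k)+\ip G{y_k-p_k}+3L\|y_k-p_k\|^2+\|G-\nabla e(p_k)\|^2/(6L),\\
e(u)&\ge e(p_k)+\ip{\bar G}{u-p_k}-\tfrac{3L}2\rho_k^2\qquad\text{for all }u.
\end{align*}
Take $u=(1-\alpha_k)y_{k-1}+\alpha_k\hat y$ and put $V_k=\E\|v_k-\hat y\|^2$. The update of $v_k$ yields
\[
\E e(y_k)\le(1-\alpha_k)\E e(y_{k-1})+3L\alpha_k^2(V_{k-1}-V_k)+C(L\E\rho_k^2+\nu^2/L).
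\]
Let $V=\max_{k\le n}V_k$. Since $p_k$ is a convex combination of $v_0,\dots,v_{k-1}$, we have $\E\|z-x(p_k)\|^2\le2\|z-\hat x\|^2+2V$. Divide the recursion by $\alpha_k^2$ and sum. For $k\le n$,
\[
\tfrac{k^2}4\E e(y_k)+3LV_k\le3LV_0+Cn^3\big(\upsilon(P+LV)+\nu^2/L\big).
\]
With $\upsilon=c/n^3$ the term in $V$ is absorbed, and $\E e(y_n)\le C\kappa P/n^2+Cn\nu^2/L$. Take $n=\lceil C\sqrt\kappa\rceil$.
\end{proof}

\subsection{Proof of the Upper Bounds}
An estimate of $\nabla F$ with variance $\nu^2$ takes $\lceil\sigma^2/(NK\nu^2)\rceil$ rounds. Lemmas~\ref{lem:outer} and~\ref{lem:sync} therefore give $\widetilde O(\Rs+S/(NK))$ rounds.

If $s_\infty\le c_0$, client 1 can run Algorithm~\ref{alg:1} alone with $\widetilde O(S)$ samples, that is, in $\widetilde O(1+S/K)$ rounds. It uses solo mode in the strongly concave case. In the PL case it uses Lemma~\ref{lem:sync}, whose error allowance covers the bias $\zeta_\infty$.

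If $s_\infty\ge C_0$ and $\Rh<\Rs$, use corrected or consensus mode. Each call takes $O(n+nQ/K)$ rounds, for a total of $O(\Rh+S/K)$.

For NC-C, subtract $\frac\mu2\|y\|^2$ from each $f_i$, with $\mu=\eps^2/(8LD^2)$. Then $L/\mu=8\kappa$, the heterogeneity is unchanged, and $\Phi$ decreases by an amount in $[0,\mu D^2/2]$. By strong convexity each proximal point moves by at most $(\mu D^2/(2L))^{1/2}$, so $\nabla\Phi_{1/2L}$ changes by at most $\eps/2$. It remains to solve the new problem to accuracy $\eps/2$. \qed

\section{Lower Bounds}
\textbf{Normalization.} Rescale $f\mapsto\alpha f(\cdot/\beta)$ with $\alpha\asymp\eps^2/L$ and $\beta\asymp\eps/L$, and change the parameters by constant factors. It then suffices to do the following. We are given an integer $T\ge1$ and numbers $\kappa\ge9$, $\sigma^2\ge\kappa^{-1/2}$ and $\zeta\le\zeta_\infty\le\sqrt N\zeta$. We build instances with smoothness $C$, gap $CT$, variance $C\sigma^2$, heterogeneity $(C\zeta,C\zeta_\infty)$ and modulus $c/\kappa$. Concave instances must also have maximizers of norm at most $C\sqrt\kappa$, so that they serve for both NC-SC and NC-C. An algorithm \emph{fails} if $\E\|\nabla\Phi_{1/2L}\|^2\ge c$. In these units $s=\sqrt\kappa\zeta$ and $s_\infty=\sqrt\kappa\zeta_\infty$, and above the threshold we may assume $s_\infty\ge1$.

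\textbf{Core instances.} A core instance consists of Lipschitz, $C$-smooth functions $f_i$ on $\R^m$ and a penalty $q$. The coordinates form one primal group $x$ and some dual groups $y_G$. Put $\Phi(x)=\max_y\{F(x,y)-\sum_Gq(\|y_G\|)\}$. We require Assumption~\ref{ass:1}(iii) with $\Delta=CT$, and that $\Phi$ is differentiable with
\begin{equation}\label{eq:G}
|x_T|<1\ \Longrightarrow\ \text{some $l$ has $x_l\le8$ and $\partial_l\Phi(x)\le-c$.}
\end{equation}

\textbf{Embedding.} Fix a smooth radial 1-Lipschitz map $\rho_1$ on $\R^d$ that is the identity on the unit ball, has norm at most 2, and has a $C$-Lipschitz Jacobian. Let $\rho_B=B\rho_1(\cdot/B)$. For each group choose a radius $B_G$ and an isometry $U_G$ into $\R^d$. Put $z(Z)=(U_G^\top\rho_{B_G}(Z_G))_G$ and, for $Z=(X,Y)$,
\[
\hat f_i(Z)=f_i(z(Z))+\tfrac12(\|X\|-B_x/2)_+^2-\textstyle\sum_Gq(\|Y_G\|).
\]
We take $B_G$ at least the Lipschitz constant of the $f_i$ in group $G$. Then $\hat f_i$ is $C$-smooth, and the heterogeneity does not increase.

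Suppose that $f_i$ (or $F$) is concave in $y$ and $q(t)=ct^2/\kappa$. Composition with $\rho_B$ violates concavity by a curvature of at most $C/B$ times the Lipschitz constant. For large dual radii, $\hat f_i$ (or $\hat F$) is therefore $c/\kappa$-strongly concave, and the maximizer of $\hat F$ is the image of the core maximizer. Hence
\begin{equation}\label{eq:hatphi}
\hat\Phi(X)=\Phi(x(X))+\tfrac12(\|X\|-B_x/2)_+^2 .
\end{equation}
For the PL instance, \eqref{eq:hatphi} is checked in Lemma~\ref{lem:pl}.

\subsection{Important Conclusions}
Give each client $i$ an ordered orthonormal basis of $\R^m$, with each vector inside one group. An \emph{$i$-subspace} is the span of an initial part of this basis. Let $\mathsf g_i(z,\xi)$ be an unbiased oracle for $\nabla f_i$ with variance at most $C\sigma^2$, and let $\xi^i_{r,k}$ be client $i$'s $k$th seed in round $r$.

\begin{lemma}\label{lem:hide}
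Suppose there are $i$-subspaces $W^i_{r,k}$, for $r\le R$ and $0\le k\le K$, that depend only on the seeds and satisfy
\[
W^i_{r,k-1}\cup\mathsf g_i(W^i_{r,k-1},\xi^i_{r,k})\subset W^i_{r,k},\qquad W^l_{r,K}\subset W^i_{r+1,0}\quad\text{for all }i,l.
\]
Suppose that with probability at least $3/4$ they are all orthogonal to the $x_T$-axis. Then every $R$-round algorithm fails on some embedded instance.
\end{lemma}
\begin{proof}
Let $[z]_i$ be $z$ truncated, in client $i$'s basis, after its last coefficient of magnitude greater than $\tau$. Let $\xi'$ be an independent Bernoulli variable with mean $p'=1/(8NKR)$. Use the core estimator
\[
\mathsf g_i([z]_i,\xi)+\frac{\xi'}{p'}\big(\nabla f_i(z)-\nabla f_i([z]_i)\big),
\]
and transfer it to $\hat f_i$ by the chain rule. It is unbiased. Its variance is at most $C\sigma^2+Cm\tau^2/p'\le C\sigma^2$ for a small enough $\tau\le1/2$.

Draw the $U_G$ independently and uniformly. Consider an ideal run in which query $(r,k)$ of client $i$ is answered using $\mathsf g_i([\Pi_Wz]_i,\xi^i_{r,k})$, where $W=W^i_{r,k-1}$ and $\Pi_W$ is the orthogonal projection. Condition on the seeds and on the algorithm's randomness. By induction, this query depends on $U$ only through $U|_W$. Given $U|_W$, each remaining basis vector $v$ is mapped to a uniform unit vector in a space of dimension at least $d-m$. Hence $\E\ip{z}{v}^2\le4\max_GB_G^2/(d-m)$. The same bound holds for the coordinate $x_T$ of the output, when all the subspaces are orthogonal to that axis.

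For large $d$, with probability at least $7/8$ all these coefficients have magnitude at most $\tau$. With probability at least $7/8$ all $\xi'$ vanish. On both events $[z]_i=[\Pi_Wz]_i$ at every query, so the real and ideal runs agree. Thus for some $U$ the output has $|x_T|\le1/2$ with probability at least $1/2$.

It remains to bound the gradient. Let $\Phi$ be $G_0$-Lipschitz, let $|x_T(X)|<1$, and put $t=(\|X\|-B_x/2)_+$. If $t\ge G_0+1$, then $\|\nabla\hat\Phi(X)\|\ge1$. Otherwise, for large $B_x$, $\rho_{B_x}$ is the identity near $X$. By \eqref{eq:G}, the derivative of $\hat\Phi$ along $U_xe_l$ is then at most $-c+16(G_0+1)/B_x\le-c/2$. If the envelope gradient at an output with $|x_T|\le1/2$ were small, its proximal point would have $|x_T|<1$ and a small $\nabla\hat\Phi$. We have just excluded this.
\end{proof}

\textbf{Chains.} A function of ordered coordinates is a \emph{chain with dead zone $\tau$} if $F(z)=F(z_1,\dots,z_j,0,\dots,0)$ whenever $|z_l|\le\tau$ for all $l\ge j$. We use the following ingredients.
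\begin{itemize}
\item Smooth monotone steps $\gamma$ and $\chi$. Here $\gamma=0$ on $(-\infty,1]$ and $\gamma=1$ on $[2,\infty)$, while $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[1,\infty)$.
\item A smooth nonincreasing $V$ with $V'=0$ on $[-\frac12,\frac12]\cup[3,\infty)$ and $V'=-C_V$ on $(-\infty,-1]\cup[1,2]$, where $C_V$ is a large constant.
\item $H_n(v)=\max\{\ip\lambda v-\|\lambda\|^2/(2n):0\le\lambda_j\le1,\ \sum_j\lambda_j\le n\}$. It is convex, nonnegative, nondecreasing and $n$-smooth, and it depends only on $v_+$. Its gradient has entries in $[0,1]$ and norm at most $\sqrt n$.
\item The following variant of the chain of \cite{carmon}, with $v_0=2$:
\[
\Gamma_n(v)=\sum_{j=1}^n\big[\gamma(v_{j-1})(1+\tanh v_j)-\gamma(-v_{j-1})(1-\tanh v_j)\big].
\]
It is a $C$-smooth chain with dead zone 1, and $|\Gamma_n|\le2n$. Each partial derivative is a bounded sum of nonnegative terms. At the first $j$ with $|v_j|<2$ we have $\partial_j\Gamma_n\ge\tanh'(2)$.
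\end{itemize}
In the next two lemmas the coordinates are ordered as $y_0,x_1,y_1,\dots,y_{T-1},x_T$, and each block $y_t\in\R^n$ is a dual group. Put $x_0=2$ and $\beta_t=\frac14-\frac18\tanh x_{t+1}\in[\frac18,\frac38]$. Call $y_{t,j}$ \emph{light} if $j<n$. An \emph{$(n,g)$-chain} is a core function that is a chain with dead zone $g/16$ and whose light partial derivatives are bounded by $Cg$.

\begin{lemma}\label{lem:sc}
For $2\le n\le\sqrt\kappa$ and $g=\sqrt{n/\kappa}$, there is an $(n,g)$-chain that is concave in $y$, with $q(t)=\eta t^2/\kappa$ for $\eta=24^{-2}$, and with maximizers of norm at most $24\sqrt\kappa$.
\end{lemma}
\begin{proof}
Let $u=gy$, $\pi_t=\sum_{l>t}\gamma(x_l)^2$ and $a_t=\gamma(x_t)\chi(\pi_t)$. Define the links $\ell_{t,j}=u_{t,j}-u_{t,j+1}-\frac1{8n}$ for $j<n$. Set $F=\sum_{t=1}^TV(x_t)-E$, where
\begin{equation}\label{eq:E}
E=H_1\big((a_t-\tfrac18-u_{t,1})_t\big)+H_n\big((\ell_{t,j})_{t,\,j\text{ odd}}\big)+H_n\big((\ell_{t,j})_{t,\,j\text{ even}}\big)+\eta H_1\big((u_{t,n}-\beta_t)_t\big).
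\end{equation}
Only indices with $\pi_t<1$ contribute to $a$, and $\sum\gamma(x_t)^2\le2$ over these indices. For them, the first two derivatives of $\pi_t$ along any unit vector are bounded. By the product rule, $a$ and its first two directional derivatives have Euclidean norm at most $C$. Since $ng^2\le1$, $F$ is $C$-smooth. Also $|\partial_{x_l}E|\le C$, and the dual partial derivatives are at most $2g$ in magnitude.

If $|y_{t,j}|\le g/16$ then $|u_{t,j}|\le1/(16n)$. So every entry of \eqref{eq:E} that joins two small coordinates is nonpositive, which gives the chain property. The bounds on the maximizer and the gap follow from $E\ge0$ and $E(x,0)\le1$.

We now prove \eqref{eq:G}, using Danskin's theorem. If some $x_l\in(-\infty,-1]\cup[1,2]$, then $\partial_l\Phi\le-C_V+C\le-1$. Otherwise let $t<T$ be the last index with $x_t\ge2$. Then $|x_{t+1}|<1$, and $a=e_t$ locally. At the maximizer all other dual blocks vanish, because zeroing them increases no term of $E$ and reduces the penalty.

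The trial point $u_t=(1,\dots,1)$ makes $E$ plus the penalty at most $2\eta$. So each of the first three terms of \eqref{eq:E} is at most $2\eta$ at the maximizer. In each of them take $\lambda=2\sqrt\eta$ on the entries of block $t$. This shows that these entries sum to at most $2\sqrt\eta$. Adding the three bounds gives $u_{t,n}\ge\frac34-6\sqrt\eta=\frac12$. Thus $u_{t,n}-\beta_t\ge\frac18$ is the only positive entry of the last term, and $\partial_{t+1}\Phi\le-\eta\tanh'(1)/64$.
\end{proof}

\begin{lemma}\label{lem:pl}
For $n=\lfloor\kappa\rfloor$ and $g=n^{-1/2}$, there is an $(n,g)$-chain whose embedding is $c/\kappa$-PL and satisfies \eqref{eq:hatphi}. Here all dual radii equal a large constant $B$, and $q(t)=\frac12(t-B/2)_+^2$.
\end{lemma}
\begin{proof}
Write $H$ for $H_1$ in one dimension, and put $\alpha_t=\gamma(x_t)-\frac18$. For $y\in\R^n$ and $p\in\R$ define
\[
P(y)=\frac{\Gamma_n(y/g)}{32n}+H(y_n-g)-H(-y_n-g),\qquad\psi_t(p)=H(\alpha_t-p)+H(p-\beta_t).
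\]
Let $F=\sum_tV(x_t)-\sum_t\psi_t(P(y_t))$. The function $P$ is $C$-smooth and $\|\nabla P\|\le C_P$ for a constant $C_P$. Its light partial derivatives are at most $Cg$, and $|P|\le\frac1{16}$ when $|y_n|\le g$. Smoothness and the chain property of $F$ follow. The properties of $\Gamma_n$ (for $|y_n|<2g$) and of $H$ (for $|y_n|\ge2g$) also give:
\begin{itemize}
\item[(P1)] if $|y_n|\le2$, some $j$ has $\partial_jP\ge c\max\{g,|y_j|\}$;
\item[(P2)] if $\pm y_n\ge2$, then $\pm P\ge\frac{15}{16}$ and $\partial_nP\ge1$.
\end{itemize}
The point $(\alpha_t+\beta_t)/2\in[0,\frac58]$ minimizes $\psi_t$. By (P2), $P$ attains this value in the ball of radius 2. So \eqref{eq:hatphi} holds with $\Phi=\sum V(x_t)-2\sum H((\alpha_t-\beta_t)/2)$. The gap bounds are immediate. Condition \eqref{eq:G} follows by the case split of Lemma~\ref{lem:sc}, since $x_t\ge2$ gives $\alpha_t-\beta_t\ge\frac12$.

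The PL inequality adds over blocks, so consider one block, $\Lambda(Y)=\psi(P(y(Y)))+q(\|Y\|)$. Put $a=|\psi'(P)|\le1$ and $b=(\|Y\|-B/2)_+$. If $d_0$ is the distance from $P$ to $\arg\min\psi$, then $a\ge\min\{d_0,\frac12\}$. Also $d_0\le C$ because $\|y\|\le2B$. By convexity of $\psi$, we get $\Lambda-\min\Lambda\le ad_0+b^2/2\le C(a^2+b^2)$. It remains to show $\|\nabla\Lambda\|\ge cg(a+b)$.

If $b\ge2C_Pa$, then $\|\nabla\Lambda\|\ge b/2$ and we are done. Otherwise $\rho_B$ is the identity near $Y$, and the derivative along $Ue_j$ is $\psi'\partial_jP+by_j/\|Y\|$. In case (P1), the second term has magnitude at most $4C_Pa|y_j|/B$, which is at most half that of the first for large $B$. In case (P2), take $j=n$, for which the two terms have the same sign. In both cases $\|\nabla\Lambda\|\ge cga$.
\end{proof}

The next lemma confines each client to its own subspace. We call a subspace \emph{invariant} for a function if the gradient maps it into itself.

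\begin{lemma}[Private corridors]\label{lem:cor}
Let $F$ be a $C$-smooth chain with dead zone 4. Fix $J$ disjoint segments, in increasing order, each of $k\ge2$ consecutive coordinates whose partial derivatives are bounded by $C$. After adding new variables to each segment, on which $F$ does not depend, there are functions $\varphi_{r,i},h_{r,i}$ and subspaces $W_{r,i}$, for $r\le J$ and $i\le N$, with these properties.
\begin{itemize}
\item[(a)] $\sum_i\varphi_{r,i}=0$. The function $\sum_r\varphi_{r,i}$ is $C$-smooth with gradient at most $C2^{-k}$.
\item[(b)] Each $h_{r,i}$ is $C$-smooth, with value and gradient bounded by $C$. At any point, at most two of them have a nonzero value or gradient.
\item[(c)] $W_{r,i}$ is invariant for $F+\sum_{r'}\varphi_{r',i}+\sum_{r',l}\lambda_{r',l}h_{r',l}$, for any coefficients with $\lambda_{r,i}=1$.
\item[(d)] $W_{r,i}\subset W_{r+1,l}$ for all $i,l$, and each $W_{r,i}$ is orthogonal to the last coordinate of the chain.
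\end{itemize}
\end{lemma}
\begin{proof}
Fix a segment and drop its index. Add variables $b=(b_1,\dots,b_{k-1})$ with $b_j\in\R^N$. Write $z=(z_-,a,b,z_+)$, where $a\in\R^k$ is the segment and $z_-,z_+$ collect all earlier and all later variables. Let $u^1,\dots,u^N\in\R^N$ be the unit vertices of a centered regular simplex. Thus $\sum_iu^i=0$ and $\|u^i-u^l\|\ge\sqrt2$ for $i\ne l$. Put $\theta_j=2^{j-k+1}$ and
\[
W_i=\{z:\ z_+=0,\ a_k=0,\ b_j=\theta_ja_ju^i\text{ for }j<k\}.
\]
Property (d) is clear. Let $\Pi_i$ be the orthogonal projection onto $W_i$, let $\omega_i(z)$ be the norm of the $b$-part of $\Pi_iz$, and put
\[
\varrho_i=\|z-\Pi_iz\|,\qquad w_i=\frac{\omega_i}{5\sqrt{1+\omega_i^2}} .
\]

\emph{Step 1: separation.} Let $z\in W_i$ and $z'\in W_l$ with $l\ne i$. Since $\theta_j\le1$ for $j<k$,
\[
\sqrt2\|b\|\le\Big(\sum_{j<k}\|\theta_ja_j(u^i-u^l)\|^2\Big)^{1/2}\le\|b-b'\|+\|a-a'\|\le\sqrt2\|z-z'\| .
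\]
Hence the tubes $\{\varrho_i<\omega_i/2\}$ are pairwise disjoint, and $\varrho_i\ge\omega_i$ on $W_l$.

\emph{Step 2: the initial push.} Let $F^i(z)=F(z_-,a+\theta_1\ip{u^i}{b_1}e_1,0)$ and
\[
\varphi_i=\chi(\|b_1\|^2+\|z_+\|^2)\Big(F^i-\frac1N\sum_lF^l\Big).
\]
For $\|b_1\|\le1$, the bracket has value and gradient at most $C\theta_1$. So $\varphi_i$ is $C$-smooth with gradient at most $C\theta_1$, and $\sum_i\varphi_i=0$.

Let $G_i(z)=(F+\varphi_i)(z_-,a,b,0)$. On $W_i$, the chain property gives $\nabla G_i=\nabla(F+\varphi_i)$. We claim that
\begin{equation}\label{eq:normal}
\|(I-\Pi_i)\nabla G_i(z)\|\le Cw_i(z)\qquad\text{for }z\in W_i .
\end{equation}
At $(z_-,a,0,0)$, the gradient of $\varphi_i$ is $\theta_1\partial_{a_1}F(z)\,u^i$, placed in the variable $b_1$. At $z$ it differs from this by at most $C\min\{\omega_i,1\}$. Adding this vector to the $(z_-,a_1)$-part of $\nabla F(z)$ gives an element of $W_i$.

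What remains is $\sum_{j\ge2}\partial_{a_j}F\,e_j$, and $e_j$ is within distance $\theta_j$ of $W_i$. If this sum is nonzero, let $j^*$ be its largest index with a nonzero coefficient. By the dead zone and $a_k=0$, some $l$ with $j^*-1\le l<k$ has $|a_l|\ge4$. Hence $\omega_i\ge4\theta_{j^*-1}=2\theta_{j^*}$, and $\sum_{j\le j^*}\theta_j\le\min\{\omega_i,4\}$. This proves \eqref{eq:normal}.

\emph{Step 3: removing the normal component.} Set $h_i=0$ where $\omega_i=0$. Elsewhere set
\[
h_i(z)=\chi(\varrho_i^2/w_i^2)\,\big(G_i(\Pi_iz)-G_i(z)\big).
\]
On $\{\varrho_i\le w_i\}$, smoothness and \eqref{eq:normal} bound the bracket by $Cw_i^2$ and its gradient by $Cw_i$. We have $\varrho_i^2/w_i^2=25\varrho_i^2(1+\omega_i^{-2})$, where $\varrho_i^2$ and $\omega_i^2$ are quadratic forms of norm at most 1. So the cutoff has gradient at most $C/w_i$ and Hessian at most $C/w_i^2$. Therefore
\begin{equation}\label{eq:h}
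|h_i|\le Cw_i^2,\qquad\|\nabla h_i\|\le Cw_i ,
\end{equation}
and $\nabla h_i$ is locally $C$-Lipschitz off the subspace $\{\omega_i=0\}$. By \eqref{eq:h}, $h_i$ is continuously differentiable across that subspace, so it is $C$-smooth everywhere. On $W_i$ we have $h_i=0$ and $\nabla h_i=-(I-\Pi_i)\nabla G_i$. By Step 1, $h_i$ and its gradient vanish on $W_l$ for $l\ne i$, and at most one $h_i$ of this segment is active at any point.

\emph{Step 4: at most two segments are active.} Given $z$, let $r$ be the first segment with $\|z_+\|<2$. The functions of all earlier segments vanish near $z$ because of their cutoffs. If there is no such $r$, this applies to every segment.

Consider a segment with index at least $r+2$. All chain coordinates from the predecessor of $a_1$ onward have magnitude below 4. This holds at $z$, at $\Pi_iz$, and after the shifts that define $F^l$. By the dead zone, all the values of $F$ in $\varphi_i$ and $h_i$ equal $F(z_-,0,0)$, so these functions vanish near $z$. Only segments $r$ and $r+1$ remain. A sum of $C$-smooth functions, of which boundedly many have a nonzero gradient at each point, is $C$-smooth. This proves (a) and (b).

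\emph{Step 5: invariance.} Let $z\in W_{r,i}$. By Step 3, the gradient of $F$ plus the terms of segment $r$ is $\Pi_i\nabla G_i\in W_{r,i}$. A term of an earlier segment depends on its own $z_+$ only through $\|z_+\|^2$. Its gradient is thus a vector in earlier coordinates plus a multiple of $z$, and lies in $W_{r,i}$. For a later segment we have $a=0$, $b=0$, $z_+=0$ and $\partial_{a_1}F=0$, so its terms have zero gradient.
\end{proof}

These corridors need not preserve concavity of the clients. To keep it, we place the corridors in $x$ and make them common to all clients. The exit from corridor $i$ then passes through a dual link that only client $i$ lacks.

\begin{lemma}\label{lem:lever}
If $s_\infty\ge1$, then $cT/\log(N\kappa)$ rounds are necessary, even if every client is strongly concave.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cor} to $F_0(x)=-\Gamma_T(x/4)$, with $k=\lceil\log_2(N\kappa)\rceil$ and $J=\lfloor T/k\rfloor$. We may assume $J\ge1$. All the new variables are primal. For a small constant $\omega_0$, define
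\[
\mathsf A_{r,i}=\big(1-\chi(\omega_{r,i}^2/\omega_0^2)\big)\,\chi\big(\varrho_{r,i}^2/(4w_{r,i}^2)\big).
\]
This function has bounded first and second derivatives. Its support lies in the tube of Step 1, and its second factor equals 1 wherever $h_{r,i}\ne0$. If $\mathsf A_{r,i}$ and $\mathsf A_{r',l}$ are both nonzero with $r<r'$, then $\omega_0/2<\omega_{r',l}\le\varrho_{r,i}<\min\{\omega_{r,i},1\}/2$. So boundedly many of them are nonzero at any point. The vectors $\mathsf A=(\mathsf A_{r,l})$ and $h=(h_{r,l})$ are therefore bounded maps with bounded, $C$-Lipschitz Jacobians.

Use one dual group, with $y/\sqrt\kappa=(v,v')$ and both halves indexed by $(r,l)$. Let $q(t)=t^2/(2\kappa)$. Let $D_i$ zero the entries with $l=i$. Let $\Psi$ be the Huber function that equals $\frac12\|\cdot\|^2$ on a ball of large constant radius and whose gradient is the projection onto that ball. Put
\[
f_i=F_0+\sum_r\varphi_{r,i}+\sum_{r,l}h_{r,l}+\tfrac5{16}\big(\|\mathsf A\|^2+\|8h\|^2\big)-\Psi(v-\mathsf A)-\Psi(v'+8h)-\tfrac N{N-1}\Psi\big(D_i(v-v')\big).
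\]
Each $f_i$ is Lipschitz, $C$-smooth and concave in $y$.

\emph{Heterogeneity.} The $x$-gradients differ by at most $C2^{-k}$. The projection onto a ball satisfies $\|\nabla\Psi(D_iu)-\nabla\Psi(u)\|\le C\|u-D_iu\|/\max\{1,\|u\|\}$, and $\sum_i\|u-D_iu\|^2=\|u\|^2$. So the largest deviation is at most $C/\sqrt\kappa\le C\zeta_\infty$. The root mean square deviation is at most $C/\sqrt{N\kappa}\le C\zeta$.

\emph{Value function.} Where every $\Psi$ is quadratic, the averaged dual terms together with the penalty are
\[
-\tfrac12\big(\|v-\mathsf A\|^2+\|v'+8h\|^2+\|v-v'\|^2+\|v\|^2+\|v'\|^2\big).
\]
The maximizer of this quadratic is bounded by a constant. It therefore lies inside the quadratic region and is the true maximizer. The maximum is $-\frac5{16}(\|\mathsf A\|^2+\|8h\|^2)-\ip{\mathsf A}h$. Consequently
\[
\Phi=F_0+\sum_{r,l}\chi(\omega_{r,l}^2/\omega_0^2)\,h_{r,l}.
\]
By \eqref{eq:h}, the sum has gradient at most $C\omega_0$, with $C$ independent of $\omega_0$. For small $\omega_0$, $\Phi$ thus inherits \eqref{eq:G} from $F_0$. The gap bounds hold because $|\Phi|\le CT$ and $\mathsf A(0)=h(0)=0$.

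\emph{Invariance.} Let $\widetilde W_{r,i}$ be the product of $W_{r,i}$ with the span of $v_{r,i}$ and of all dual coordinates of earlier segments. Consider a point of this subspace. For $r'\ge r$ and $(r',l)\ne(r,i)$, the functions $\mathsf A_{r',l}$ and $h_{r',l}$ vanish together with their gradients. Also $h_{r,i}=v'_{r,i}=0$, and $D_i$ removes the link between $v_{r,i}$ and $v'_{r,i}$. Since $\nabla\Psi(u)$ is a multiple of $u$, the gradient $\nabla_yf_i$ stays in the subspace.

In $\nabla_xf_i$, the first three terms are covered by Lemma~\ref{lem:cor}(c). In the other terms, $\nabla h_{r,i}$ has coefficient zero. Near the point, $\mathsf A_{r,i}$ is a function of $\Pi_ix$, so $\nabla\mathsf A_{r,i}\in W_{r,i}$. Earlier segments are handled as in Step 5. Hence $\widetilde W_{r,i}$ is invariant for $f_i$. Lemma~\ref{lem:hide}, with exact core oracles and $W^i_{r,\cdot}=\widetilde W_{r,i}$, shows that $J$ rounds do not suffice.
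\end{proof}

\subsection{Proof of the Lower Bounds}
Since $\min\{\Rs,S/K+\Rh\}\le\min\{\Rs,S/K\}+\min\{\Rs,\Rh\}$, we may use different instances for the noise terms and for the heterogeneity term.

\emph{Noise.} Give every client the chain of Lemma~\ref{lem:sc} with $n=\lfloor\sqrt\kappa\rfloor$, or the chain of Lemma~\ref{lem:pl}. It has $\ell=(n-1)T\asymp\Rs$ light coordinates. Let $p=g^2/\sigma^2\le1$, so that $\ell/p\asymp S$. At a point $z$, consider the coordinate that follows the last nonzero one. If it is light, the core oracle multiplies its partial derivative by $\xi/p$, where $\xi$ is Bernoulli with mean $p$. This oracle is unbiased with variance at most $C\sigma^2$.

Let $E_j$ be the span of the coordinates before the $(j+1)$st light one, or $\R^m$ if $j\ge\ell$. The oracle maps $E_j$ into $E_{j+\xi}$. In one round, the common index therefore grows by at most the maximum of $N$ binomial variables with parameters $(K,p)$. This maximum has mean at most $\min\{NKp,\log N+2Kp\}$, where the second bound comes from the exponential moment. By Markov's inequality, Lemma~\ref{lem:hide} applies whenever $R$ times this mean is at most $\ell/4$. Hence, even for $\zeta=0$,
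\[
R^*\ge c\Big(\frac S{NK}+\min\Big\{\frac\Rs{\log N},\frac SK\Big\}\Big).
\]
This settles the case below the threshold. From now on $s_\infty\ge1$. The instance of Lemma~\ref{lem:lever} belongs to every class, so $R^*=\widetilde\Omega(T)$ in every class.

\emph{Concave clients.} Let $n=\lfloor\min\{s,\sqrt\kappa\}\rfloor$. If $n<3$, Lemma~\ref{lem:lever} already gives the claim. Otherwise split \eqref{eq:E} as follows. Give $\lceil N/2\rceil$ clients the odd-link term with weight $N/\lceil N/2\rceil$, and give the others the even-link term with weight $N/\lfloor N/2\rfloor$. All other terms are shared. The clients are concave, their average is $F$, and their gradients differ by at most $Cg\sqrt n=Cn/\sqrt\kappa\le C\zeta$.

If a client lacks the link $\ell_{t,j}$, then the span of the coordinates up to $y_{t,j}$ is invariant for it. Every client lacks one of any three consecutive links. So a round advances by at most three links, and Lemma~\ref{lem:hide} gives $R^*\ge cnT$.

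\emph{Concave or PL average.} For a concave average, use Lemma~\ref{lem:sc} with $n=\lfloor\min\{s_\infty^2,\sqrt\kappa\}\rfloor$; if $n<2$, Lemma~\ref{lem:lever} suffices. For a PL average, use Lemma~\ref{lem:pl}. In both cases $g\le C\zeta_\infty$.

Take $k=2+\lceil\log_2N\rceil$, and choose $\lfloor(n-1)/k\rfloor$ segments of light coordinates in each dual block. Apply Lemma~\ref{lem:cor} to $\tau^{-2}F(\tau\,\cdot)$ with $\tau=g/64$, and scale back. The new variables join the dual groups of their segments. Put
\[
f_i=F+\sum_r\Big(\varphi_{r,i}+h_{r,i}-\frac1{N-1}\sum_{l\ne i}h_{r,l}\Big).
\]
The average is exactly $F$, which ignores the new variables. So the embedded average is still strongly concave, or PL, by the same arguments as before. By Lemma~\ref{lem:cor}(a,b), each $f_i$ is $C$-smooth and its gradient deviates by at most $Cg\le C\zeta_\infty$. At any point, all but two clients deviate by at most $Cg/N$. The root mean square deviation is thus at most $Cg/\sqrt N\le C\zeta$.

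Properties (c,d) and Lemma~\ref{lem:hide} give $R^*>T\lfloor(n-1)/k\rfloor$. Together with Lemma~\ref{lem:lever}, this yields $R^*=\widetilde\Omega(nT)=\widetilde\Omega(\min\{\Rs,\Rh\})$.

These bounds match those of Appendix~\ref{app:up}, which proves Theorems~\ref{thm:c}, \ref{thm:pl} and~\ref{thm:sc}. \qed
\end{document}
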